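\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\title{How many dimensions does a network of integrate-and-fire neurons need to encode a smooth input with the fewest spikes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

A network of integrate-and-fire neurons with slow synaptic currents can save spikes by predicting its $J$-dimensional input. For inputs that obey a known linear differential equation, Kushnir and Den\`eve improved the prediction by expanding the dimensionality of the network dynamics, to $2J$ with one type of slow current and to $3J$ with two. We ask how many dimensions are needed to reach the smallest possible number of spikes. We consider noise-free networks with $m\ge1$ types of slow currents and unconstrained weights, smooth inputs with a smooth onset, and the limit of small representation error $\omega$. The number of spikes of any such network has an explicit asymptotic lower bound of order $\omega^{-1/(m+1)}$. We prove that, for every $m$, the least dimensionality in which this bound can be approached arbitrarily closely is $\max(J,2)$. The networks that approach it are started by one imposed spike, and dimensionality $J+1$ is enough to start from rest. Their size does not depend on $\omega$, and they need a bound on the input and its derivatives but no equation for it. Resetting the error and its derivatives to zero at every spike, which is the purpose of the expansion, costs asymptotically at least $2^{2-1/(m+1)}$ times as many spikes. For a scalar input the second dimension is indispensable: a one-dimensional network misses the bound by an arbitrarily large factor on some part of a sufficiently wide range of amplitudes.

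\section*{Introduction}

In this work we study the role of dimensionality in the spike coding networks introduced in \cite{Boerlin} and developed in \cite{Brendel}, \cite{Calaim}. The voltages of such a network are projections of a low-dimensional state vector. This vector moves inside a polyhedron, and a neuron fires when the vector hits the face that belongs to it. The task is to represent an input up to an error $\omega$ with as few spikes as possible.

Kushnir and Den\`eve \cite{KD} equipped this autoencoder with slow synaptic currents that cancel the input between the spikes. They met a basic difficulty. A neuron produces the same currents every time it fires, so its identity has to specify the whole correction that is needed. If the state vector has the dimensionality $J$ of the input, the identity specifies only a point of a $(J-1)$-dimensional surface. Their remedy, for inputs satisfying $\dot c=Ac$ with known $A$, is to enlarge the state space. With one slow current and $2J$ dimensions, a spike cancels the error and its first derivative. With two currents and $3J$ dimensions it also cancels the second derivative, and they suggest continuing in the same way. The resulting gain is demonstrated by simulations.

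We ask whether the additional dimensions are needed for efficiency itself, as opposed to this particular way of obtaining it. Given $m\ge1$ types of slow currents, what is the least dimensionality in which a network can be as efficient as any network of any dimensionality? We answer this for smooth inputs and small $\omega$, in the noise-free model with arbitrary weights.

Section \ref{sec:lower} gives a lower bound $N_{\rm opt}$ on the number of spikes, valid for all networks, and shows that cancelling derivatives misses it by a factor of at least $2\sqrt2$. Section \ref{sec:scalar} shows that a one-dimensional network cannot stay within a constant factor of $N_{\rm opt}$ over all amplitudes. The main result is in section \ref{sec:main}. For $J\ge2$, a network with \emph{no} additional dimensions, started by one imposed spike, comes arbitrarily close to $N_{\rm opt}$. The answer is therefore $\max(J,2)$, whatever the number of synaptic time constants.

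A count of dimensions suggests that this is impossible. The best correction depends on a $J$-dimensional vector determined by the input, and the firing surface has one dimension too few to display it. Our network measures this vector precisely with a short burst of spikes. It then fires a long sequence of nearly optimal spikes, for which a rough value of the vector is enough. The precise value is used only once, to aim the trajectory so that sequences belonging to different rough values never use the same neuron. Such aiming is possible for the same reason that segments of all directions fit into a set of zero area.

Several ingredients come from earlier work. The form of $N_{\rm opt}$ is classical in the approximation of a known function by piecewise polynomials with free knots \cite{McClure}, \cite{Burchard}. Our contribution is that a causal network attains it, and the dimensionality that this requires. The aiming argument adapts an idea from constructions of Besicovitch sets \cite{Sawyer}, \cite{Korner}. That a controller without memory can pass information to later stages through the state it controls goes back to \cite{Wits}. Within spike coding, slow or heterogeneous kernels were also used in \cite{Schwemmer}, \cite{Zeldenrust}, and the computations available at low rank were studied in \cite{Podlaski}. To our knowledge, neither the optimal number of spikes of the networks of \cite{KD} nor the dimensionality needed to reach it has been determined before.

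\section{Network setup}\label{sec:setup}

We use the model of \cite{KD} with $m\ge1$ types of slow currents. The voltages of the $N$ neurons obey
\begin{equation}
\dot V=-\lambda V+Fc(t)+\Omega^{\rm f}\rho(t)+\sum_{a=1}^m\Omega^{(a)}h^{(a)}(t),
\qquad \dot h^{(a)}=-\lambda_ah^{(a)}+\rho(t).
\label{eq:net}
\end{equation}
Here $\rho_i$ is the train of delta functions at the spikes of neuron $i$, and $F$ is an $N\times J$ matrix of rank $J$ with rows $F_i$. The rates $\lambda_0=\lambda,\lambda_1,\dots,\lambda_m$ are fixed, positive and distinct. The connectivity matrices are arbitrary, and the reset is included in the diagonal of $\Omega^{\rm f}$.

Neuron $i$ fires when $V_i$ reaches its threshold $T_i>0$. If several neurons are at or above threshold, they fire one at a time, by a fixed rule that depends only on the voltages, until all are below threshold. The network is at rest for $t<0$, and we allow one spike of a designated neuron to be imposed at $t=0$. The \emph{dimensionality} of the network is the dimension of the span of the columns of $F$, $\Omega^{\rm f}$ and all $\Omega^{(a)}$. The vector $V$ stays in this span, and the dimensionality is at least $J$.

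A hat denotes the leaky integral, $\hat c(t)=\int_{-\infty}^tc(t')\mathrm e^{-\lambda(t-t')}dt'$. The represented variable is $x=\hat c$, and its estimate is
$$
\bar x=D^{\rm f}\hat\rho+\sum_{a=1}^mD^{(a)}\hat h^{(a)},
$$
with arbitrary $J\times N$ decoders. We write $e=x-\bar x$ for the error. A network has \emph{accuracy} $\omega$ on an input if it fires finitely many spikes in bounded time and the Euclidean norm $|e|$ is at most $\omega$ between the spikes. The number of spikes in a time interval $I$ is $N_{\rm sp}(I)$. The choice
\begin{equation}
\Omega^{\rm f}=-FD^{\rm f},\qquad \Omega^{(a)}=-FD^{(a)}
\label{eq:lowrank}
\end{equation}
gives $V=Fe$ and dimensionality $J$. Our construction uses it, but our lower bounds do not assume it.

An \emph{input} is a function $c:\mathbb R\to\mathbb R^J$ with $m$ continuous derivatives that vanishes for $t\le0$. We put
\begin{equation}
n=m+1,\qquad L=\prod_{a=0}^m\Big(\frac d{dt}+\lambda_a\Big),\qquad
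f=Lx=\prod_{a=1}^m\Big(\frac d{dt}+\lambda_a\Big)c,
\end{equation}
and call $f$ the \emph{drive}. An input is \emph{$B$-admissible} if its drive is uniformly continuous and $|f|\le B$. A bounded solution of $\dot c=Ac$, switched on smoothly, is $B$-admissible for some $B$.

A spike of neuron $i$ at time $t_{\rm sp}$ adds $\varphi_i(t-t_{\rm sp})$ to the estimate at all later times, where
$$
\varphi_i(t)=D^{\rm f}_i\mathrm e^{-\lambda t}+\sum_{a=1}^mD_i^{(a)}\frac{\mathrm e^{-\lambda_at}-\mathrm e^{-\lambda t}}{\lambda-\lambda_a}.
$$
As the columns $D_i^{\rm f},D_i^{(a)}$ vary, $\varphi_i$ runs over all $\mathbb R^J$-valued solutions of $L\varphi=0$. Hence $Le=f$ between the spikes. In the rescaled variables
$$
\sigma=\omega^{1/n},\qquad y(\tau)=e(t_0+\sigma\tau)/\omega,
$$
this equation becomes
\begin{equation}
L_\sigma y=f(t_0+\sigma\tau),\qquad L_\sigma=\prod_{a=0}^m\Big(\frac d{d\tau}+\sigma\lambda_a\Big).
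\label{eq:scaled}
\end{equation}
We write $y_j=d^jy/d\tau^j$ and call $z=(y_0,\dots,y_{n-1})$ the \emph{jet} of the error. Its norm is $\max_j|y_j|$. A spike of neuron $i$ adds a fixed vector $g_i=(g_{i,0},\dots,g_{i,n-1})$ to the jet, which we call its \emph{jump}. Any jump can be realized, by choosing the kernel with
\begin{equation}
\varphi_i^{(j)}(0)=-\omega\sigma^{-j}g_{i,j},\qquad j=0,\dots,n-1.
\label{eq:kernel}
\end{equation}

\section{The smallest number of spikes}\label{sec:lower}

In this section we derive the benchmark for all networks. Define
\begin{equation}
N_{\rm opt}(I)=\kappa\,\omega^{-1/n}\int_I|f(t)|^{1/n}dt,\qquad \kappa=\big(2^{2n-1}n!\big)^{-1/n}.
\label{eq:opt}
\end{equation}

\medskip\noindent\textbf{(A)} \emph{Fix an input and a bounded interval $I$. Networks of accuracy $\omega$, of any size and dimensionality, satisfy $N_{\rm sp}(I)\ge N_{\rm opt}(I)-o(\omega^{-1/n})$ as $\omega\to0$.}
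\medskip

We use Chebyshev's theorem: on an interval of length $H$, a real polynomial of degree $n$ with leading coefficient $1$ has maximum modulus at least $H^n/2^{2n-1}$.

Fix $\gamma>0$. We claim that for small $\omega$, every $t\in I$ with $|f(t)|\ge\gamma$ is followed by a spike in less than the time
\begin{equation}
\frac{(1+\gamma)\,\sigma}{\kappa|f(t)|^{1/n}}.
\label{eq:gap}
\end{equation}
Otherwise there are counterexamples with $\omega\to0$ and $t\to t_*$. Put $f_*=f(t_*)$ and $H=(1+\gamma/2)/(\kappa|f_*|^{1/n})$. On $(0,H)$ the rescaled errors satisfy (\ref{eq:scaled}) and $|y|\le1$. A subsequence converges weakly-$*$ in $L^\infty$, and the limit satisfies $|y|\le1$ and $y^{(n)}=f_*$ in the sense of distributions. Its component along $f_*$ is thus a polynomial with leading coefficient $|f_*|/n!$. Chebyshev's theorem gives $\kappa^n|f_*|H^n\le1$, contrary to the choice of $H$.

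Now partition $I$ into finitely many intervals $I'$. For small $\omega$, each one on which $|f|\ge\gamma$ contains at least $\kappa|I'|\min_{I'}|f|^{1/n}/((1+\gamma)\sigma)-1$ spikes. We add these numbers, let $\omega\to0$, refine the partition, and let $\gamma\to0$. This proves (A).

The networks of \cite{KD} are designed to set the jet to zero at every spike. Consider any encoder that does this exactly. After a spike at time $t$, the solution of (\ref{eq:scaled}) is $f(t)\tau^n/n!+o(1)$, uniformly for $t\in I$ and bounded $\tau$. So the next spike comes within the time (\ref{eq:gap}) with $(n!)^{-1/n}$ in place of $\kappa$. The first spike in $I'$ comes within time $O(\sigma)$, and the same summation gives
\begin{equation}
N_{\rm sp}(I)\ge2^{2-1/n}N_{\rm opt}(I)-o(\omega^{-1/n}).
\label{eq:taylor}
\end{equation}
The factor is about $2.83$ for one slow current and $3.17$ for two, and it tends to $4$ as $m$ grows.

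\section{Scalar input. One dimension is not enough}\label{sec:scalar}

In this section we take $J=1$ and show that a network without additional dimensions cannot be efficient at three widely separated amplitudes, even if its weights are chosen for the given input.

\medskip\noindent\textbf{(B)} \emph{For every $C\ge1$ there is a number $\Lambda$, depending only on $C$ and $n$, with the following property. Suppose that a scalar input satisfies $b_j\le|f|\le2b_j$ on compact intervals $I_j$ of positive length, $j=1,2,3$, where $b_1>0$ and $b_{j+1}\ge\Lambda b_j$. Then for all small $\omega$, every network of dimensionality $1$ and accuracy $\omega$ has $N_{\rm sp}(I_j)>CN_{\rm opt}(I_j)$ for at least one $j$.}
\medskip

Such intervals exist even for the predictable input that equals $\mathrm e^{-\alpha t}$ after its onset, if $\alpha>0$ differs from $\lambda_1,\dots,\lambda_m$.

In a network of dimensionality $1$ we have $V=Fv$ for a scalar $v$. For $t>0$, firing can begin only when $v$ reaches an endpoint of the interval $\{v:F_iv<T_i\text{ for all }i\}$. The endpoint determines all the spikes fired at that instant. The estimate therefore changes by \emph{events} of at most two types, with fixed total kernels $\varphi_+$ and $\varphi_-$.

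Let $\chi$ be a smooth function with compact support in $t>0$ that is equal to $0$ or to $1$ in a neighborhood of each event. Let $L^*=\prod_a(-d/dt+\lambda_a)$. Since $L\varphi_\pm=0$, integration by parts leaves only boundary terms at the event, where the derivatives of $\chi$ vanish:
$$
\int_{t_{\rm sp}}^\infty\varphi_\pm(t-t_{\rm sp})\,L^*\chi(t)\,dt=q_\pm\,\chi(t_{\rm sp}).
$$
The numbers $q_\pm$ depend only on the network. If $k_\pm$ count the events of each type at which $\chi=1$, then
\begin{equation}
k_+q_++k_-q_-=\int f\chi\,dt-\int e\,L^*\chi\,dt.
\label{eq:charge}
\end{equation}

Suppose that $N_{\rm sp}(I_j)\le CN_{\rm opt}(I_j)$ for all three $j$. Fix $j$ and put $\ell=(\omega/b_j)^{1/n}$. As $2^{1/n}\kappa\le1$, the interval $I_j$ contains at most $C|I_j|/\ell$ spikes. Let $H\ge1$ be a constant to be chosen. For small $\omega$, $I_j$ contains at least $|I_j|/(6H\ell)$ disjoint pieces of length $3H\ell$, so one piece has at most $G=6CH$ spikes. Its first and last thirds each contain an open interval without spikes of length $\ell/(7C)$.

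Let $\chi$ rise from $0$ to $1$ inside the first of these intervals and fall back to $0$ inside the second, following a fixed monotone smooth profile rescaled to their length. The drive has constant sign on $I_j$, so
$$
Hb_j\ell\le\Big|\int f\chi\,dt\Big|\le6Hb_j\ell.
$$
The integral of $|\chi^{(n)}|$ is $\ell^{1-n}$ times a constant that depends only on $C$ and $n$. For fixed $H$, the other terms of $L^*\chi$ contribute $o(\ell^{1-n})$. Since $\omega\ell^{1-n}=b_j\ell$, the last integral in (\ref{eq:charge}) has modulus at most $C_1b_j\ell$ for small $\omega$, with $C_1=C_1(C,n)\ge1$. Choose $H=2C_1$. We obtain an integer vector $k^{(j)}\in[0,G]^2$ for which $Q_j=k_+^{(j)}q_++k_-^{(j)}q_-$ satisfies
\begin{equation}
\tfrac12H\,\omega^{1/n}b_j^{1-1/n}\le|Q_j|\le7H\,\omega^{1/n}b_j^{1-1/n}.
\label{eq:Q}
\end{equation}

The three vectors $k^{(j)}$ satisfy a nontrivial integer relation $\sum_j\alpha_jk^{(j)}=0$ with $|\alpha_j|\le G^2$. The coefficients can be taken to be their $2\times2$ minors, up to sign. If all the minors vanish, the vectors are parallel and their entries provide the coefficients. It follows that $\sum_j\alpha_jQ_j=0$. Let $j$ be the largest index with $\alpha_j\ne0$. By (\ref{eq:Q}) and $n\ge2$,
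$$
0<|Q_j|\le G^2\sum_{i<j}|Q_i|\le28\,G^2\Lambda^{-1/2}|Q_j|.
$$
This is false for $\Lambda>(28G^2)^2$, which proves (B).

\section{Multidimensional input. Reaching the bound without expanding the dimensionality}\label{sec:main}

In this section we prove the main result.

\medskip\noindent\textbf{(C)} \emph{Let $J\ge2$, $m\ge1$ and $B,\varepsilon>0$. There are a number of neurons $N$, a matrix $F$ and a constant $M_0$, and for each $\omega$ there are thresholds and decoders, such that the following holds for the $J$-dimensional network (\ref{eq:net}), (\ref{eq:lowrank}) started by one imposed spike. For every $B$-admissible input and all small $\omega$, the network has accuracy $\omega$, and on every bounded interval $I$}
\begin{equation}
N_{\rm sp}(I)\le N_{\rm opt}(I)+\varepsilon|I|\,\omega^{-1/n}+M_0.
\label{eq:main}
\end{equation}
\emph{How small $\omega$ must be depends on the input only through the modulus of continuity of its drive.}
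\medskip

A scalar input $c$ can be treated as the two-dimensional input $(c,0)$, which gives the same conclusion with a network of dimensionality $2$. By (B) with $C=2$, the conclusion fails in dimensionality $1$ for small $\varepsilon$. Hence \emph{the least dimensionality in which the performance stated in (C) is available for all $B$ and $\varepsilon$ is $\max(J,2)$}.

We prove (C) with $3\varepsilon$ in place of $\varepsilon$. In this section we construct an idealized network, and in the Appendix we pass to a finite one.

\subsection{The idealized network}

In the idealized network the firing surface is the unit sphere $S\subset\mathbb R^J$, the drive is a constant vector, and (\ref{eq:scaled}) is replaced by its limit $y^{(n)}=f$. The jet then moves with velocity $X(z)=(y_1,\dots,y_{n-1},f)$. An \emph{arc} is the motion from a jet with $|y_0|<1$ until $y_0$ first reaches $S$.

We call the arc, and its initial pair $(z,f)$, \emph{regular} if it reaches $S$ in finite time with $y_0\cdot y_1>0$. By the implicit function theorem the regular pairs form an open set. On this set the duration $\theta(z,f)$, the final jet $\Gamma(z,f)$ and the \emph{exit point} $u(z,f)\in S$ are smooth.

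The derivative of $\Gamma$ with respect to $z$ is the derivative of the flow, followed by the projection along $X(\Gamma)$ onto the tangent space of $\{|y_0|=1\}$. The derivative of the flow is invertible and carries $X(z)$ to $X(\Gamma)$. Therefore
\begin{equation}
\operatorname{Im}\partial_z\Gamma=\{\zeta:\ u\cdot\zeta_0=0\},\qquad \operatorname{Ker}\partial_z\Gamma=\mathbb R\,X(z).
\label{eq:dGamma}
\end{equation}
In particular $z\mapsto u(z,f)$ is a submersion, that is, its derivative maps onto the tangent space of $S$.

The neurons are replaced by a finite list of compact subsets of $S$, called \emph{patches}, each with its own jump. When an arc ends in a patch, the jump is added to the jet and the next arc begins. Patches may overlap, and then any patch containing the exit point may be used.

We will find patches, jumps, a compact set of jets $Z$ and an integer $M$ with the following \emph{cycle property}. For every $z\in Z$, every $|f|\le B$ and all choices among overlapping patches:
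\begin{enumerate}
\item the first $M$ arcs are regular and end in patches;
\item the jet after the $M$-th jump is in the interior of $Z$;
\item the total duration $\Theta$ of these arcs satisfies $M<(\kappa|f|^{1/n}+2\varepsilon)\,\Theta$.
\end{enumerate}
A cycle will consist of $3n$ short arcs that measure $f$, followed by $K$ long ones. We fix from the start an integer
\begin{equation}
K\ge3n\,(\kappa B^{1/n}+\varepsilon)/\varepsilon,\qquad\text{and put}\quad M=K+3n.
\label{eq:K}
\end{equation}

\subsection{Long interspike intervals}\label{sec:routes}

Fix $f_0$ with $|f_0|\le B$. We first find a regular pair $(p,f_0)$ that satisfies
\begin{equation}
1/\theta(z,f)<\kappa|f|^{1/n}+\varepsilon
\label{eq:long}
\end{equation}
and whose initial velocity $y_1$ is not orthogonal to its exit point. If $f_0=0$, take $y=\varepsilon\tau\nu/2$ for any unit vector $\nu$. Otherwise take
\begin{equation}
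y(\tau)=\beta^n\,\mathsf T_n\Big(\frac{2\tau}H-1\Big)\frac{f_0}{|f_0|},\qquad H=\frac{\beta}{\kappa|f_0|^{1/n}},
\label{eq:cheb}
\end{equation}
where $\mathsf T_n$ is the Chebyshev polynomial and $0<\beta<1$. Then $y^{(n)}=f_0$, and $|y|\le\beta^n$ on $[0,H]$. After time $H$, $|y|$ increases with positive derivative. So the arc is regular with $\theta>H$, and (\ref{eq:long}) holds for $\beta$ close to $1$. The condition on the velocity holds because $\mathsf T_n'(-1)\ne0$.

As $u$ is a submersion and $J\ge2$, we can choose jets $p_1,\dots,p_K$ arbitrarily close to $p$ with \emph{distinct} exit points. We take them so close that each $(p_k,f_0)$ is regular and satisfies (\ref{eq:long}), and that the velocity of $p_{k+1}$ is not orthogonal to $u(p_k,f_0)$. We join these arcs by the jumps
$$
g_k=p_{k+1}-\Gamma(p_k,f_0),\qquad k=1,\dots,K-1.
$$
For $(z,f)$ near $(p_1,f_0)$ we use the same jumps, and define
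$$
z_1=z,\qquad z_{k+1}=\Gamma(z_k,f)+g_k,\qquad u_k(z,f)=u(z_k,f).
$$

Each $u_k$ is a submersion in $z$ at $(p_1,f_0)$. To see this, suppose that the derivative of $z\mapsto\Gamma(z_k,f_0)$ has as its image the hyperplane $\{\zeta:u_k\cdot\zeta_0=0\}$, which is true for $k=1$. By the condition on the velocity, this hyperplane does not contain $X(p_{k+1})$. By (\ref{eq:dGamma}), it is then mapped onto the whole hyperplane for $k+1$, and the claim follows by induction.

By continuity there are an open ball $P$ around $p_1$ and a closed ball $\Phi$ of positive radius around $f_0$ such that, on $P\times\Phi$,
\begin{itemize}
\item all $K$ arcs are regular and satisfy (\ref{eq:long});
\item every $u_k$ is a submersion in $z$;
\item the $K$ sets $u_k(P\times\Phi)$ are pairwise disjoint.
\end{itemize}
We call these data a \emph{route}. Choose finitely many routes, labeled by $\mu$, such that the interiors of the balls $\Phi^\mu$ cover $\{|f|\le B\}$.

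\subsection{Sharing the firing surface between the routes}\label{sec:share}

Different routes compete for the same parts of $S$. For example, the arcs (\ref{eq:cheb}) for $f_0$ and for $f_0/2$ end at the same point but need different jumps. We now remove all such conflicts by restricting the initial jets, without giving up any value of $f$.

Call a relatively open set $O\subset P^\mu\times\Phi^\mu$ \emph{full} if it contains a pair $(z,f)$ for every $f\in\Phi^\mu$. If $O$ is full and $k$ is fixed, there is a radius $r>0$ such that
\begin{equation}
\{u_k^\mu(z,f):(z,f)\in O\}\ \text{ contains a spherical cap of radius $r$, for each fixed } f\in\Phi^\mu.
\label{eq:cap}
\end{equation}
Indeed, take $(z',f')\in O$. Since $u^\mu_k$ is a submersion in $z$, the implicit function theorem solves $u^\mu_k(z,f)=u$ for $z$ near $z'$, whenever $(f,u)$ is near $(f',u_k^\mu(z',f'))$. So one cap serves all $f\in\Phi^\mu$ near $f'$, and compactness of $\Phi^\mu$ gives a common radius.

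Start with the full sets $O^\mu=P^\mu\times\Phi^\mu$. Consider two different routes $\mu,\mu'$ and two indices $k,k'$, and take a radius $r$ for which (\ref{eq:cap}) holds for both. The sphere has no isolated points, so it contains two disjoint finite sets each of which meets every cap of radius $r$. Let $Y,Y'$ be disjoint open neighborhoods of these sets, and make the replacements
$$
O^\mu\ \to\ O^\mu\cap(u_k^\mu)^{-1}(Y),\qquad O^{\mu'}\ \to\ O^{\mu'}\cap(u_{k'}^{\mu'})^{-1}(Y').
$$
By (\ref{eq:cap}) both sets are still full. Their images under $u_k^\mu$ and $u_{k'}^{\mu'}$ are now disjoint, and remain so if the sets shrink further. We repeat this step for each of the finitely many choices of $\mu\neq\mu',k,k'$. At the end every $O^\mu$ is full and all the sets $u_k^\mu(O^\mu)$ are pairwise disjoint.

For each $|f'|\le B$ choose a route $\mu$ with $f'$ in the interior of $\Phi^\mu$, a jet $p'$ and a number $\delta'>0$ such that
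$$
\{|z-p'|\le2\delta'\}\times\{|f-f'|\le2\delta'\}\subset O^\mu.
$$
Finitely many of the balls $|f-f'|<\delta'$ cover $\{|f|\le B\}$. Let $\delta$ be the smallest of their radii, and let $E^\mu$ be the union of the corresponding boxes that belong to route $\mu$. Then each $|\tilde f|\le B$ can be assigned a route $\mu$ and a jet $p(\tilde f)$ such that
\begin{equation}
|z-p(\tilde f)|\le\delta,\quad|f-\tilde f|\le\delta\qquad\Longrightarrow\qquad(z,f)\in E^\mu.
\label{eq:launch}
\end{equation}

The sets $U^\mu_k=u_k^\mu(E^\mu)$ are compact and pairwise disjoint, and at least two of them are nonempty. They cannot cover $S$, which is connected, so they leave a nonempty open set $W\subset S$ free. For $k<K$ we make $U_k^\mu$ a patch with jump $g_k^\mu$. A pair in $E^\mu$ now follows route $\mu$ and ends in $U_K^\mu$. We fix a number $R>B$ that is strictly larger than the norms of all the final jets obtained in this way.

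\subsection{Measuring the drive with $3n$ spikes}\label{sec:measure}

It remains to bring the network into the situation (\ref{eq:launch}) using only the set $W$. We have no control over how small $\delta$ and $W$ are, so the number of spikes used must not depend on them.

The tool is a fast arc from the center of the ball. A \emph{flight} with address $\nu\in S$ and nominal duration $s$ is an arc that starts from a jet
$$
(y_0,\ w_1+\nu/s,\ w_2,\dots,w_{n-1}),\qquad|y_0|\le s^2.
$$
We call $\nu/s$ the \emph{kick}. We put $w_n=f$ and call $w=(w_1,\dots,w_n)$ the \emph{background}. It evolves by $\dot w_j=w_{j+1}$, $\dot w_n=0$, whatever the kick.

Suppose that all $|w_j|\le R+1$. For $\tau\le2s$,
$$
y(\tau)=\tau\nu/s+\tau w_1+O(s^2),\qquad \dot y(\tau)=\nu/s+O(1).
$$
For small $s$ the flight is therefore regular, and
\begin{equation}
\theta=s+O(s^2),\qquad|u-\nu|\le C_0s,\qquad \pi_\nu u/s=\pi_\nu w_1+O(s),
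\label{eq:flight}
\end{equation}
where $\pi_\nu$ is the orthogonal projection onto $\nu^\perp$. The constants depend only on $n$ and $R$. We call the cap $|u-\nu|\le C_0s$ the \emph{target} of the flight. The target that is hit tells which flight has ended, and the position within the target measures $\pi_\nu w_1$.

The jump at the end of a flight subtracts the exit point from $y_0$ and the kick from $y_1$. It may then add a correction to the background and the kick of the next flight. The exit point can only be subtracted approximately, which we arrange in section \ref{sec:close}.

Choose $3n$ disjoint closed caps $W_{j,1},W_{j,2},W_{j,3}\subset W$, $j=1,\dots,n$, of positive radius, such that no point of one is opposite to a point of another. For $\nu\in W_{j,2}$ and $\nu'\in W_{j,3}$, the map $v\mapsto(\pi_\nu v,\pi_{\nu'}v)$ then has a left inverse of uniformly bounded norm. From now on, the constants in $O(\cdot)$ depend only on $n$, $R$ and these caps.

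The measurement has $n$ stages. Stage $j$ has a small parameter $s=s_j$ and assumes that at its beginning
\begin{equation}
|w_1|,\dots,|w_{j-1}|\le s^{\,j},
\label{eq:hyp}
\end{equation}
which is no condition for $j=1$. It consists of three flights.
\begin{enumerate}
\item The first has nominal duration $s$, and its address is the center of $W_{j,1}$. By (\ref{eq:flight}), (\ref{eq:hyp}) and Taylor's formula, the value of $w_1$ at its end is
\begin{equation}
v=\frac{s^{j-1}}{(j-1)!}\,w_j+O(s^j),
\label{eq:wait}
\end{equation}
where $w_j$ is taken at the beginning of the stage.
\item The second has nominal duration $s'=s^j$, and its address $\nu$ is the center of $W_{j,2}$. We cover its target by finitely many compact \emph{cells} of diameter at most $s'^2$. By (\ref{eq:flight}), the cell that is hit determines $\pi_\nu v$ up to $O(s^j)$.
\item Each of these cells starts its own third flight. The addresses $\nu'$ of the third flights are distinct interior points of $W_{j,3}$. Their nominal duration $s''\le s^j$ is so small that their targets are disjoint and lie in $W_{j,3}$. We cover these targets by finitely many compact cells of diameter at most $s''^2$. Since $w_1$ changes by $O(s^j)$ during the second flight, the cell that is hit determines $\pi_{\nu'}v$ up to $O(s^j)$.
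\end{enumerate}
All cells are taken inside their targets. The last cell identifies the third flight, and hence also the cell used at the end of the second. It therefore determines both projections, and so $v$, up to $O(s^j)$. By (\ref{eq:wait}) we can attach to it a vector $\tilde w_j$ with $w_j-\tilde w_j=O(s)$.

The background changes by $O(s)$ during the whole stage. At its end we thus have
\begin{equation}
|w_1|,\ \dots,\ |w_{j-1}|,\ |w_j-\tilde w_j|\ \le\ C_2s_j,
\label{eq:stage}
\end{equation}
with a constant $C_2$ that does not depend on the $s_i$ or on the number of cells. If $j<n$, the last jump of the stage subtracts $\tilde w_j$ from $w_j$ and starts stage $j+1$.

We choose the parameters in the order $s_n,s_{n-1},\dots,s_1$, so that
$$
C_2s_n\le\delta,\qquad C_2s_j\le s_{j+1}^{\,j+1}.
$$
Then (\ref{eq:stage}) provides the assumption (\ref{eq:hyp}) of the next stage. We also take all $s_j$ so small that (\ref{eq:flight}) applies, that all targets lie in their caps, and that a background which starts with $|w_i|\le R$ keeps $|w_i|\le R+1$ throughout. The last requirement can be met because each stage changes the background by $O(s_j)$, and its correction replaces one component by a vector of size $O(s_j)$.

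In stage $n$ the measured quantity is the drive. Let $\tilde f$ be the point of the ball $\{|f|\le B\}$ nearest to $\tilde w_n$, so that $|f-\tilde f|\le\delta$. The last jump of this stage removes the exit point and the kick, and adds the jet $p(\tilde f)$.

\subsection{Closing the cycle}\label{sec:close}

Let $\nu_*$ be the address of the first flight of stage $1$, and put
$$
Z=\big\{z:\ |y_0|\le s_1^2,\quad|y_1-\nu_*/s_1|\le R,\quad|y_j|\le R\ \text{ for }2\le j<n\big\}.
$$
On the sets $U_K^\mu$, the jump subtracts the exit point from $y_0$ and adds the kick $\nu_*/s_1$ to $y_1$.

Only finitely many flights have been defined. Choose $0<\eta\le\delta$ smaller than the squares of all their nominal durations. Divide the targets of the first flights, all the cells, and the sets $U_K^\mu$ into finitely many compact patches of diameter at most $\eta$. Each patch receives the jump described for the set it came from, with a fixed point of the patch in place of the exit point. The subtraction then leaves $|y_0|\le\eta$, as the flights require.

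We can now check the cycle property. The targets and the sets $U_k^\mu$ are pairwise disjoint, so an arc can only use a patch intended for it. A jet in $Z$ starts the measurement, which takes $3n$ arcs. By (\ref{eq:stage}) and $\eta\le\delta$, it ends with $|z-p(\tilde f)|\le\delta$. By (\ref{eq:launch}), the network then follows a route for $K$ arcs. By the choice of $R$ and $\eta$, the last jump leads into the interior of $Z$. Finally, (\ref{eq:long}) and (\ref{eq:K}) give
$$
\frac M\Theta<\Big(1+\frac{3n}K\Big)\big(\kappa|f|^{1/n}+\varepsilon\big)\le\kappa|f|^{1/n}+2\varepsilon .
$$
Together with the Appendix, this proves (C).

\section{Generalization of the framework}\label{sec:gen}

In this section we examine two features of the setup: the imposed spike, and the fixed membrane time constant.

\emph{For every $J\ge1$, the bound (\ref{eq:main}) is also achieved, for the same inputs and with $N$ independent of $\omega$, by networks of dimensionality $J+1$ that start from rest.} We apply the construction in $\mathbb R^{J+1}$ to the input $(c,0)$. The equator $S\cap(\mathbb R^J\times\{0\})$ is closed and nowhere dense in $S$. We may therefore choose the routes of section \ref{sec:routes} so that their exit points avoid it, and then remove it from $W$. We cover the equator by patches of diameter at most $\eta$, with jumps defined as on $U_K^\mu$.

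Until the first spike, $y$ stays in $\mathbb R^J\times\{0\}$, with $|y|\le1$ and $|L_\sigma y|\le B$ at all earlier times, including negative ones. For $\sigma\le1$, these two bounds on an interval of unit length bound the jet by a constant. This follows by subtracting a particular solution and using the equivalence of norms on the kernel of $L_\sigma$, which is uniform in $\sigma\in[0,1]$ by compactness. We take $R$ larger than this constant. In the finite network of the Appendix, the first neuron to fire has $|F_i-y|\le\sqrt{2\Delta}$. For small $\Delta$ it carries the jump of an equatorial patch within $O(\sqrt\Delta)$ of $y$. This leaves $|y_0|\le\eta+O(\sqrt\Delta)<s_1^2$, so the jet enters $Z$ and the cycles begin.

With $\lambda$ fixed and $\omega\to0$, the interspike intervals become short compared with $1/\lambda$. The derivations in \cite{KD} assume the opposite, and our results have a counterpart in that regime. \emph{Let $m\ge2$, keep $x$ and $\lambda_1,\dots,\lambda_m$ fixed, and let $\lambda$ depend on $\omega$ so that $\lambda\omega^{1/m}\to\infty$. Then (A), (B) and (C) hold with $n=m$, $L=\prod_{a=1}^m(d/dt+\lambda_a)$ and $f=Lx$.}

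For (C) we use only kernels that solve $L\varphi=0$ for the new operator. The dynamics of the error then does not involve $\lambda$, and the proof is unchanged. For (A), a general network satisfies
$$
\Big(1+\frac1{\sigma\lambda}\frac d{d\tau}\Big)\big(L_\sigma y-f\big)=0
$$
between the spikes, and this has the same distributional limit $y^{(n)}=f_*$. For (B), the kernels are annihilated by $(1+\lambda^{-1}d/dt)L$, so (\ref{eq:charge}) holds with $\chi-\dot\chi/\lambda$ in place of $\chi$ on its right-hand side. As $\lambda\ell\to\infty$, this changes each integral by $o(b_j\ell)$, and the rest of the argument applies.

\section{Discussion}

We have shown that, for smooth inputs and small errors, the dimensionality needed to approach the smallest number of spikes does not grow with the number of synaptic time constants. It is $\max(J,2)$ if one spike may be imposed, and at most $J+1$ otherwise. The number of time constants sets the exponent in (\ref{eq:opt}), and their values enter through the drive. Knowing a differential equation for the input brings no further gain at leading order, since (A) applies to networks built for the input while the networks of (C) know only the bound $B$. The number of neurons can also be kept fixed as $\omega\to0$, whereas the estimates of \cite{KD} for the expanded networks contain the factors $\omega^{-J}$ and $\omega^{-2J}$.

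The result separates efficiency from restoring the feedforward-recurrent balance after each spike. By (\ref{eq:taylor}), an exact restoration is wasteful. The efficient arc (\ref{eq:cheb}) starts with a deliberate imbalance and crosses the state domain $n$ times before the next spike. The internal dimensions of \cite{KD} allow every single spike to identify the state of the network and of the input. Our construction shows that it is enough to identify them occasionally, and that the position on the firing surface can serve as the memory in between.

The construction is an existence proof, and we do not propose it as a model of a real circuit. We have not estimated the number of neurons, which may grow very quickly as $\varepsilon$ decreases. The weights are finely tuned and do not respect Dale's law. The network keeps firing when the input vanishes, at a rate covered by the term with $\varepsilon$ in (\ref{eq:main}), and we have not shown that it recovers from a large perturbation. Additional dimensions may well reduce the number of neurons, or help with recovery and learning. These questions remain open, as does the question of whether dimensionality $J\ge2$ suffices for a start from rest.

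\section{Appendix}

In this section we deduce (C) from the cycle property. For $0<\Delta<1$ choose finitely many unit vectors $F_i$ such that every point of $S$ is within distance $\Delta$ of one of them. Give neuron $i$ the threshold $T_i=(1-\Delta)\omega$ and the jump of a patch nearest to $F_i$. Its weights are then determined by (\ref{eq:kernel}) and (\ref{eq:lowrank}).

The rescaled state domain is $\{y:F_i\cdot y\le1-\Delta\text{ for all }i\}$. It contains the ball of radius $1-\Delta$. It is contained in the unit ball, because for every $y$ some neuron has $F_i\cdot y\ge(1-\Delta)|y|$. When $y$ reaches its boundary, a neuron that is at threshold satisfies
\begin{equation}
|F_i-y|^2\le2-2(1-\Delta)=2\Delta.
\label{eq:near}
\end{equation}

We claim that the following holds if $\Delta$ is small enough. Suppose that $\sigma\le\Delta$, that the jet at time $t_0$ is in $Z$, that $|f(t_0)|\le B$, and that $|f(t)-f(t_0)|\le\Delta$ on $[t_0,t_0+\sigma/\Delta]$. Then the network fires its next $M$ spikes within this interval, and all voltages are below threshold after each of them. After the last one, at time $t_1$, the jet is in $Z$, and
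\begin{equation}
M\le\frac1\sigma\int_{t_0}^{t_1}\big(\kappa|f(t)|^{1/n}+3\varepsilon\big)dt.
\label{eq:cycle}
\end{equation}

Suppose there are counterexamples with $\Delta\to0$. Along a subsequence, the initial jets converge to some $z\in Z$ and the values $f(t_0)$ to some $f$ with $|f|\le B$. The solutions of (\ref{eq:scaled}) and their jets converge, uniformly for bounded $\tau$, to the idealized motion from $(z,f)$. Its first arc is regular, so it is strictly inside the unit ball before time $\theta$ and strictly outside just after. The rescaled time of the first spike therefore tends to $\theta$, and the jet before the spike tends to $\Gamma(z,f)$.

By (\ref{eq:near}), the vector $F_i$ of the spiking neuron tends to the exit point $u$, which lies in a patch. So the distance from $F_i$ to its nearest patch tends to zero. Along a further subsequence the patch assigned to this neuron is always the same, and since it is closed it contains $u$. The jets after the spike thus converge to the jet after an allowed jump of the idealized network. That jet has $|y_0|<1$, so for small $\Delta$ all voltages are below threshold.

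We repeat this argument $M$ times. The limit is an idealized cycle, which has finite duration, ends in the interior of $Z$ and satisfies $M<(\kappa|f|^{1/n}+2\varepsilon)\Theta$. All the conclusions of the claim therefore hold far enough along the subsequence, which is a contradiction.

Fix such a $\Delta$. It does not depend on $\omega$ or on the input, and so neither do $N$ and $F$. Add one neuron with $F_i=0$ and a positive threshold, whose jump is a point of $Z$. Its voltage is always zero, and it fires only the imposed spike, which puts the jet into $Z$ at $t=0$.

For a $B$-admissible input and small $\omega$, uniform continuity gives the condition on the drive for every $t_0$. The claim then applies to one cycle after another. By (\ref{eq:cycle}) the durations of the cycles are bounded below, so they cover all $t>0$. The error never leaves the state domain, and hence the accuracy is $\omega$. Finally, we add (\ref{eq:cycle}) over the cycles contained in an interval $I$. At most two incomplete cycles and the starting spike remain, so
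$$
N_{\rm sp}(I)\le N_{\rm opt}(I)+3\varepsilon|I|\,\omega^{-1/n}+2M+1,
$$
which is (\ref{eq:main}) with $3\varepsilon$ in place of $\varepsilon$.

\end{document}
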